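\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\uS}{\underline{S}}

\title{Optimal Trading of a Stock under the Exact Tax Basis:\\ an Explicit Solution for Local Mean-Variance Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the exact tax basis every share has its own purchasing price, so the state of a portfolio problem is infinite-dimensional. We solve such a problem explicitly in continuous time. The investor trades one Black--Scholes stock without short sales or transaction costs and maximizes a discounted local mean-variance criterion over an infinite horizon. Realized gains are taxed at rate $\alpha$, losses earn a credit, and wash sales are allowed. For any initial collection of tax lots, the value and the unique optimal strategy are given by one curve, computed from a linear $2\times2$ system and a scalar differential equation. Starting from cash, the optimal number of shares has finite variation if the drift of the stock is at most $1+\alpha$ times the interest rate, and otherwise it is not a semimartingale. For Merton's consumption problem with exponential utility, a positive risk premium and a start from cash, the same construction is optimal up to $O(\alpha^2)$, and the value contains an explicit term of order $\alpha^{3/2}$.
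\end{abstract}

\section{Introduction}

A capital gain is taxed only when it is realized. Until then the investor earns interest on the unpaid tax, which makes her reluctant to sell even when her position has become too risky. If she may choose which shares to sell, a rule known as the \emph{exact tax basis}, the cost of reducing the position depends on the purchasing prices of all her shares.

This dependence is the main obstacle in the theory. In discrete time, Dybvig and Koo~\cite{DK} and DeMiguel and Uppal~\cite{DU} compute optimal portfolios from nonlinear programs whose size grows exponentially with the horizon. Haugh, Iyengar, and Wang~\cite{HIW} bound the suboptimality of heuristic policies, and Schaller, Cederberg, and Boyd~\cite{SCB} propose a model predictive policy for selling several lots under a mean-variance objective. Dimitrov and K\"uhn~\cite{DiK} prove existence theorems when the use of losses is limited. In continuous time, K\"uhn and Ulbricht~\cite{KU} construct the tax payments of general strategies. Work on optimization there has mostly followed Dammon, Spatt, and Zhang~\cite{DSZ} in replacing the purchasing prices by their average. The resulting equation is studied numerically or asymptotically, see \cite{BST,BCDQ,CCD}. Constantinides~\cite{Con} obtains explicit results, but his investor can remove risk by short sales without realizing gains.

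K\"uhn, Surya, and Ulbricht~\cite{KSU} avoid the infinite-dimensional state by considering a risk neutral investor who sells one share once. They find a selling boundary and observe that taxes can encourage risk taking. We show that their problem, with repurchases, wash sales and a charge for risk added, is the building block of the full problem. Think of the shares as a stack. A local mean-variance criterion charges each share for risk according to its height in the stack. Once this is done, the shares can be optimized separately (Proposition~\ref{prop:dec}).

In the Black--Scholes model with an infinite horizon, these one-share problems are rescaled copies of each other, and we solve them for all parameters. This gives the value function on the whole state space and a max--min formula for the optimal strategy (Theorem~\ref{thm:main}). The investor buys only to keep the amount in the stock from falling below a constant. She sells when this amount reaches a level that depends on the book profit of the top share. To our knowledge, this is the first explicit solution of a continuous-time portfolio problem with the exact tax basis in which risk has to be traded off against deferral. As in \cite{KU}, the tax is linear, wash sales are allowed, and there are no short sales or transaction costs.

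The solution has some unexpected features. A risk averse investor may buy a stock whose drift $\mu$ is below the interest rate $r$. The nature of optimal trading changes at $\mu=(1+\alpha)r$: for an investor who starts from cash, the number of shares has finite variation up to this threshold and is not even a semimartingale above it (Proposition~\ref{prop:path}).

The solution also bears on expected utility (Theorem~\ref{thm:cara}). It bounds the value of Merton's~\cite{Mer} consumption problem with exponential utility from above. If $\mu>r$ and the investor starts from cash, our strategy attains the bound up to $O(\alpha^2)$. We do not solve that problem exactly, and we do not treat power utility.

Several of our tools have precedents. Writing the benefit of deferral as a running payoff is the method of \cite{KSU}. The stack of shares and the subadditivity of taxes come from \cite{KU}. Splitting a control into level sets is classical for controls of finite variation, see Karatzas and Shreve~\cite{KS} and Guo and Tomecek~\cite{GT}, and in submodular optimization, see Bach~\cite{Bach}. First-order equations for the boundary are typical of stopping problems with a running extremum, see Peskir~\cite{Pes}.

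Section~\ref{sec:form} contains the model and the results, Section~\ref{sec:method} explains the method and collects elementary facts, and Section~\ref{sec:proofs} gives the proofs.

\section{Formulation of the Portfolio Problem and Main Results}\label{sec:form}

Let $B$ be a standard Brownian motion with its augmented filtration. The stock price satisfies
\[
dS_t=\mu S_t\,dt+\sigma S_t\,dB_t,\qquad S_0>0,\quad \mu\in\mathbb{R},\quad\sigma>0 .
\]
The interest rate is $r>0$ and the tax rate is $\alpha\in(0,1)$. Interest is taxed as it accrues. We write
\[
\rho:=(1-\alpha)r,\qquad a:=\mu-r,\qquad \eps:=\alpha r .
\]
A \emph{strategy} is a nonnegative adapted process $(\ph_t)_{t>0}$ that is left-continuous and has finite right limits, also at $0$. It counts the shares held, and $\pi_t:=\ph_tS_t$ is the amount in the stock. A strategy is \emph{elementary} if on each bounded interval it changes only at finitely many stopping times.

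It is pathwise optimal to realize losses at once by wash sales and to sell the most recently bought shares first (\cite{DK}; see \cite[Theorem~A.1]{KU} for a proof in discrete time). Like \cite{KU}, we build these rules into the model. Shares are labelled by $y\ge0$, and share $y$ is held at time $t$ if $\ph_t>y$. The initial portfolio is described by the tax bases $m_0(y)$, where $m_0:[0,\infty)\to(0,S_0]$ is nondecreasing, right-continuous and equal to $S_0$ for large $y$. A share with basis $S_0$ is equivalent to cash, so $m_0\equiv S_0$ means that the investor \emph{starts from cash}. For $t>0$, the basis $m_t(y)$ is the infimum of the numbers
\begin{equation}\label{eq:basis}
S_t;\qquad S_u\ \text{ for } u\in(0,t]\text{ with }\inf_{[u,t]}\ph>y;\qquad m_0(y)\ \text{ if }\inf_{(0,t]}\ph>y .
\end{equation}
The total book profit is $G_t:=\int_0^\infty(S_t-m_t(y))\,dy$, and $0\le G_t\le\pi_t$ for $t>0$.

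The taxes paid on the stock up to time $t$ are $\alpha(\int_0^t\ph\,dS+G_0-G_t)$, see \cite[Theorem~2.11 and Proposition~4.1]{KU} for $G_0=0$. Hence the liquidation value $W$, which is cash plus $\pi-\alpha G$, satisfies
\begin{equation}\label{eq:wealth}
dW_t=\rho W_t\,dt+dY_t,\qquad dY_t:=(1-\alpha)\big[(a\pi_t+\eps G_t)\,dt+\sigma\pi_t\,dB_t\big].
\end{equation}
The local mean-variance criterion, used for instance by G\^arleanu and Pedersen~\cite{GP}, rewards the drift of the excess gain $Y$ and subtracts $\gamma/2$ times its variance rate, where $\gamma>0$. Dividing by $1-\alpha$ and putting $c:=\gamma(1-\alpha)\sigma^2$, we arrive at
\begin{equation}\label{eq:problem}
V:=\sup_\ph J(\ph),\qquad J(\ph):=\E\int_0^\infty e^{-\lambda t}f_t\,dt,\qquad f_t:=a\pi_t-\frac c2\pi_t^2+\eps G_t .
\end{equation}
Here $\lambda>0$ is a discount rate, or the intensity of an independent liquidation time. Since $f$ is bounded from above, $J(\ph)$ is defined for every strategy.

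Our first result shows that problems of this type split into problems for one share. It needs no Markov structure.

\begin{prop}\label{prop:dec}
Let $T,\bar y\in(0,\infty)$, and let $S$ be any positive continuous adapted process with $\E\sup_{t\le T}S_t<\infty$. Let $(\eps_t)$ be nonnegative, bounded and progressive. Let $\Phi_t(y)$ be progressive, and concave and $C^1$ in $y\ge0$, with $\Phi_t(0)=0$ and $\E\int_0^T|\Phi_t'(y)|\,dt<\infty$ for all $y$. Then
\[
\sup_{\ph\le\bar y}\E\int_0^T\big(\Phi_t(\ph_t)+\eps_tG_t\big)dt
=\int_0^{\bar y}\sup_\psi\E\Big[\int_0^T\big(\psi_t\Phi_t'(y)+\eps_t(S_t-m_t^{\psi,y})\big)dt\Big]dy .
\]
Here $\psi$ runs through the elementary $\{0,1\}$-valued strategies, and $m^{\psi,y}$ is the basis of a single share that starts with basis $m_0(y)$ and is traded according to $\psi$.
\end{prop}

We return to \eqref{eq:problem}. Let $p>0>-q$ be the roots of $\frac{\sigma^2}2\beta(\beta-1)+\mu\beta=\lambda$, and put
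\begin{gather*}
k_-(z):=\frac{\int_1^z(u^p-u^{-q})\frac{du}u}{z^p-z^{-q}},\qquad
k_+(z):=\frac{\int_1^z(u^q-u^{-p})\frac{du}u}{z^q-z^{-p}},\qquad z>1,\\
F(x,m):=(a+\eps)x-x^2-\eps m .
\end{gather*}
The solution is described by a purchase level $x^*\ge0$ and a boundary $b$ on $(0,\infty)$. We set $b(x):=x$ for $x\le x^*$. To the right of $x^*$ we use the equation
\begin{equation}\label{eq:ode}
b'(x)=\frac{F(x,b(x))}{\eps x\,k_+(x/b(x))}
\end{equation}
and distinguish three cases. Once $b$ has come down to $0$, it stays there.

\medskip\noindent\emph{Case 1: $a\le-\eps$.} Here $x^*:=0$ and $b:=0$.

\medskip\noindent\emph{Case 2: $|a|<\eps$.} For $R>1$ let $(\ell(R),\theta(R))$ solve the two linear equations
\begin{equation}\label{eq:linear}
\int_1^R\big((a+\eps)u-\ell u^2-\eps\theta\big)u^{-\beta-1}du=0,\qquad\beta\in\{p,-q\},
\end{equation}
and extend $\ell,\theta$ to $R=1$ and $R=\infty$ by taking limits. Put $R^*:=\sup\{R:\theta(R)<1\}$, $x^*:=\ell(R^*)$, and
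\[
b(\ell(R)):=b(R\ell(R)):=\theta(R)\ell(R),\qquad 1\le R<R^* .
\]
If $R^*<\infty$, continue $b$ to the right by \eqref{eq:ode}, starting from $b(R^*x^*)=x^*$.

\medskip\noindent\emph{Case 3: $a\ge\eps$.} Here $x^*:=a$. To the right of $a$, $b$ is the limit as $\delta\downarrow0$ of the solutions of \eqref{eq:ode} with $b(a+\delta)=a$.

\medskip
Part (a) of the theorem below justifies the following definitions. For $0<m<\max b$, write $\{b>m\}=(l(m),h(m))$. With $D(z):=z^p-z^{-q}$, let
\begin{equation}\label{eq:w}
w(x,m):=\frac\eps\lambda\left(1-\frac{D(x/l(m))}{D(h(m)/l(m))}-\frac{D(x/h(m))}{D(l(m)/h(m))}\right)\quad\text{if }m<b(x),
\end{equation}
and $w(x,m):=0$ otherwise. Finally, put $\uS_{u,v}:=\min_{[u,v]}S$ and
\begin{gather*}
U(x,m):=\int_m^\infty w(x,n)\,dn,\qquad
g(x):=\Big(a-x+\eps k_-\big(h(x)/x\big)\Big)1_{\{x<x^*\}},\\
\Psi(s):=\inf\{x>x^*:b(x)\le sx\},\qquad s\in[0,1].
\end{gather*}

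\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(a)] The boundary $b$ is well defined and continuous. If $a>-\eps$, there are $x^*\le\hat x<\bar x<\infty$ such that $b$ increases strictly on $(0,\hat x]$, decreases strictly on $[\hat x,\bar x]$ and vanishes on $[\bar x,\infty)$, and $b(x)/x$ decreases strictly on $(x^*,\bar x]$. Moreover,
\begin{equation}\label{eq:buy}
x^*>0\quad\Longleftrightarrow\quad a>-\frac{\eps}{\max(p,1)} ,
\end{equation}
and $x^*>a$ if $a<\eps$.
\item[(b)] For every initial portfolio, problem \eqref{eq:problem} has a unique optimal strategy. It is continuous and given by
\begin{equation}\label{eq:opt}
\ph^*_t=\max\left\{\min_{0\le v\le t}\zeta_v,\ \max_{0\le u\le t}\ \min_{u\le v\le t}\frac{\Psi(\uS_{u,v}/S_v)}{cS_v}\right\},
\end{equation}
where $\zeta_v:=\inf\big\{y\ge0:cyS_v\ge\Psi\big((m_0(y)\wedge\uS_{0,v})/S_v\big)\big\}$.
\item[(c)] The value is
\begin{equation}\label{eq:value}
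V=\frac1{c\lambda}\int_0^{x^*}g(x)\,dx+\int_0^\infty U\big(cyS_0,cym_0(y)\big)\frac{dy}{cy}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{Rem}
The function $\Psi$ is continuous and nonincreasing, with $\Psi(0)=\bar x$ and $\Psi(1)=x^*$; in Case~1 we put $\bar x:=0$. Thus $x^*\le c\pi^*\le\bar x$. A share with basis $m$ is kept as long as the shares beneath it are worth less than $\Psi(m/S_t)/c$. If the investor starts from cash, the term with $\zeta$ can be dropped from \eqref{eq:opt}.

If gains were taxed as they accrue, the term $\eps G$ would be absent, and the optimal amount would be the Merton amount $a^+/c$. In Case~3 deferral leaves this purchase level unchanged and only delays sales. In Case~2 an initial lot may have two selling prices. At the upper one it has become too risky. At the lower one, which corresponds to the boundary of \cite{KSU}, its book profit no longer pays for holding it.

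By \eqref{eq:buy}, deferral can make a risk averse investor buy a stock with $\mu<r$. For the parameters of \cite[Figure~1]{KSU}, namely $\alpha=0.3$, $\mu=0.026$, $r=0.03$ and $\sigma=0.25$, this happens whenever the mean horizon $1/\lambda$ is at least seven years.
\end{Rem}

\begin{prop}\label{prop:path}
Suppose that the investor starts from cash. Then $\ph^*$ is nonincreasing on every time interval on which $c\pi^*>x^*$, and the following holds for every $t>0$.
\begin{itemize}
\item[(i)] If $\mu\le(1+\alpha)r$, then $\ph^*$ has a.s.\ finite variation on $[0,t]$.
\item[(ii)] If $\mu>(1+\alpha)r$, then $\ph^*$ has a.s.\ infinite variation on $[0,t]$ and is not a semimartingale. Moreover, $\pi^*_t>a/c$ a.s.
\end{itemize}
\end{prop}

Wash sales do not change $\ph^*$ and are not counted in its variation. By (ii), the extension of tax payments to strategies of infinite variation in \cite{KU} is needed for an optimizer to exist.

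We turn to expected utility. Let $\eta,\nu>0$ and $\gamma:=\eta\rho$. The investor now consumes at a real-valued, progressive and locally integrable rate $C$, so that $dW=(\rho W-C)\,dt+dY$. The pair $(\ph,C)$ is \emph{admissible} if $\E\sup_{t\le T}e^{-\gamma W_t}<\infty$ for all $T$ and $e^{-\nu T}\E e^{-\gamma W_T}\to0$ as $T\to\infty$. Its certainty equivalent is defined by
\[
\E\int_0^\infty-e^{-\nu t-\eta C_t}dt=-\frac1\rho\exp\Big(1-\frac\nu\rho-\gamma\big(W_0+\mathrm{CE}(\ph,C)\big)\Big).
\]
It is the additional cash that gives the same utility to an investor who has only the bank account. Let $\ph^0$ and $V^0$ be given by \eqref{eq:opt} and \eqref{eq:value}, where $a=\mu-r$ as before, but $\lambda:=\rho$ and $p,-q$ are the roots of
\begin{equation}\label{eq:roots0}
\tfrac{\sigma^2}2\beta(\beta-1)+r\beta=\rho .
\end{equation}

\begin{theorem}\label{thm:cara}
\begin{itemize}
\item[(a)] For all parameters and initial portfolios, every admissible pair satisfies $\mathrm{CE}(\ph,C)\le(1-\alpha)V^0$.
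\item[(b)] Let $\mu>r$, let the investor start from cash, and let $\alpha\downarrow0$ with $\mu,\sigma,r,\eta,\nu$ fixed. For small $\alpha$ there is a rate $C^0$ such that $(\ph^0,C^0)$ is admissible and $\mathrm{CE}(\ph^0,C^0)\ge(1-\alpha)V^0-O(\alpha^2)$. Moreover,
\begin{equation}\label{eq:expansion}
\sup_{(\ph,C)}\mathrm{CE}(\ph,C)=\frac1{\eta\rho^2\sigma^2}\Big(\frac{a^2}2+a\Lambda_1\,\alpha r+\sqrt{2a}\,\Lambda_2\,(\alpha r)^{3/2}\Big)+O(\alpha^2),
\end{equation}
where
\[
\Lambda_1:=\int_0^1k_-(1/s)\,ds,\qquad
\Lambda_2:=\int_0^1\frac{k_-'(1/s)}s\Big(\int_s^1k_+(1/u)\,du\Big)^{1/2}ds .
\]
\end{itemize}
\end{theorem}

The constants $\Lambda_1,\Lambda_2$ depend on $\alpha$ only through $(p,q)$, which tends to $(1,2r/\sigma^2)$, and they have positive limits. Expansions for the average basis, with different preferences, are studied by Cai, Chen, and Dai~\cite{CCD}.

\section{Method of solution}\label{sec:method}

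For share $y>0$ we use the variables $X_t:=cyS_t$ and $M_t:=cym_t(y)$. The running payoff is then
\begin{equation}\label{eq:layers}
f_t=\int_0^{\ph_t}F\big(cyS_t,cym_t(y)\big)\frac{dy}{cy}.
\end{equation}
So every share faces the same problem: it earns $F(X,M)$ while it is held, and $M$ then follows the running minimum of $X$. Without the term $-x^2$, the function $F$ is the running payoff of \cite{KSU}, up to a deterministic factor.

We split $F$ into $xg(x)\ge0$ and $F(x,m)-xg(x)$. The first part is collected in full by any rule that holds the share whenever $X<x^*$. For the second part the best possible result turns out to be $U(x,m)$. The rule that buys below $x^*$ and sells on leaving
\begin{equation}\label{eq:C}
\cC:=\{0<m\le x:\ x<x^*\text{ or }m<b(x)\}=\{0<m\le x:\ x<\Psi(m/x)\}
\end{equation}
achieves both at once. The boundary is constructed so that
\begin{equation}\label{eq:master}
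F(x,b(x))+\eps x\,k_\mp\Big(\frac{h(b(x))}{l(b(x))}\Big)|b'(x)|=xg(x),
\end{equation}
with $k_-$ on $(0,\hat x)$ and $k_+$ on $(\hat x,\bar x)$. The verification rests on this identity. The proof of Theorem~\ref{thm:main} uses no relation between $\mu$, $a$ and the positive numbers $\eps,c,\lambda$. We exploit this for Theorem~\ref{thm:cara}.

\medskip\noindent\emph{The basis.} By \eqref{eq:basis}, $m_t(y)$ is nondecreasing in $y$. If $|\ph-\tilde\ph|\le\delta$ on $(0,t]$, then $\tilde m_t(y)\le m_t(y+\delta)$, and vice versa. Every strategy is, on bounded time intervals, an a.s.\ uniform limit of elementary strategies $\ph^n$ (take a subsequence in \cite[Theorem~II.10]{Pro}). For such a sequence, a.s.,
\begin{equation}\label{eq:approx}
m^n_t(y)\to m_t(y)\quad\text{for every $t$ and almost every $y$.}
\end{equation}
We also use the formula
\begin{equation}\label{eq:levels}
G_t=\int_0^{S_t}\mathrm{Leb}\{y:m_t(y)<n\}\,dn .
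\end{equation}
If $S_u<n$ for some $u\in(0,t]$, the integrand is the monotone limit of $\inf_{[u,t]}\ph$ as $u$ increases through such times. Otherwise it is $\min(\inf_{(0,t]}\ph,\mathrm{Leb}\{m_0<n\})$. Hence $G_t$ is concave in $\ph$, and it is positively homogeneous if $m_0\equiv S_0$; compare \cite[Proposition~2.13]{KU}.

\medskip\noindent\emph{The functions $k_\pm$ and $w$.} The function $d(\xi):=D(e^\xi)$ is increasing and strictly log-concave on $(0,\infty)$. Therefore the derivative $1-d'(\xi)d(\xi)^{-2}\int_0^\xi d$ of $k_-(e^\xi)$ lies in $(0,1)$. The same applies to $k_+$, so
\begin{equation}\label{eq:k}
0<zk_\pm'(z)<1,\qquad k_\pm(1+)=0,\qquad k_-(\infty)=1/p,\qquad k_+(\infty)=1/q .
\end{equation}
Let $\cL:=\frac{\sigma^2}2x^2\partial_{xx}+\mu x\partial_x-\lambda$, and abbreviate $l=l(m)$, $h=h(m)$. On $(l,h)$ the function $w(\cdot,m)$ solves $\cL w=-\eps$ with zero boundary values. Differentiating \eqref{eq:w} and using $pq=2\lambda/\sigma^2$ gives
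\begin{equation}\label{eq:slopes}
\tfrac{\sigma^2}2\,l\,\partial_xw(l+,m)=\eps k_-(h/l),\qquad
\tfrac{\sigma^2}2\,h\,\partial_xw(h-,m)=-\eps k_+(h/l).
\end{equation}
On $(l,h)$, $\eps/\lambda-w$ is a positive combination of $x^p$ and $x^{-q}$, so $w$ is concave in $\log x$ there. It follows that
\begin{equation}\label{eq:wbound}
0\le w\le\eps/\lambda,\qquad|x\partial_xw|\le\eps K_0,\qquad K_0:=\frac2{\sigma^2\min(p,q)} .
\end{equation}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:dec}}

Denote the supremum over $\psi$ by $V_1(y)$. It is finite and nonincreasing in $y$. If $\ph\le\bar y$ is elementary, its payoff is the integral over $y$ of the payoffs of $\psi=1_{\{\ph>y\}}$, and thus at most $\int_0^{\bar y}V_1$. By \eqref{eq:approx} and dominated convergence, this bound extends to all $\ph\le\bar y$.

Conversely, let $\delta:=\bar y/N$. Choose any $\psi^1,\dots,\psi^N$, put $\ph:=\delta\sum_i\psi^i$, and write $m^i:=m^{\psi^i,i\delta}$. If exactly $j$ of the $\psi_t^i$ equal $1$, concavity gives
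\[
\Phi_t(\ph_t)\ge\delta\sum_{i\le j}\Phi_t'(i\delta)\ge\delta\sum_{i\le N}\psi^i_t\Phi_t'(i\delta).
\]
Now fix $n<S_t$, and suppose that $m^i_t<n$ for exactly $j\ge1$ indices. Each of these shares has been held since a time $u>0$ with $S_u<n$, or since the start with $m_0(i\delta)<n$. If the first alternative occurs, take the latest of these times $u$. Then $\ph\ge j\delta$ on $[u,t]$. If it does not occur, then $\ph\ge j\delta$ on $(0,t]$, and $m_0(j\delta)<n$ because one of the indices is at least $j$. In both cases $m_t(y)<n$ for $y<j\delta$. By \eqref{eq:levels}, $G_t\ge\delta\sum_i(S_t-m^i_t)$.

The left-hand side of the assertion is therefore at least $\delta\sum_iV_1(i\delta)$, which tends to $\int_0^{\bar y}V_1$ as $N\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

In Case~1 we have $f_t\le-c\pi_t^2/2$, so $\ph=0$ is the unique optimizer, in agreement with all assertions. Lemmas~\ref{lem:U} and \ref{lem:A} below then hold trivially with $U=g=0$. From now on let $a>-\eps$.

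\subsubsection{Construction of the boundary}

\begin{lem}\label{lem:b}
Part (a) of Theorem~\ref{thm:main} holds. Outside a finite set, $b$ is $C^1$ and satisfies \eqref{eq:master} on $(0,\bar x)$. Moreover, $b(x)\le x$, $\bar x\ge a+\eps$ and $g(x)\ge(a-x)^+$. In Case~3,
\begin{equation}\label{eq:blower}
b(x)>a-(x-a)(x-\eps)/\eps\qquad\text{for }a<x<a+\eps .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1 (the differential equation).} Start \eqref{eq:ode} at a point $(x_1,m_1)$ with $0<m_1<x_1$, $x_1>(a+\eps)/2$ and $F(x_1,m_1)<0$. At a zero of $x\mapsto F(x,b(x))$ we have $b'=0$, so this function has derivative $a+\eps-2x<0$ there. It therefore cannot reach $0$ from below. Hence $b'<0$, and $b'(x)\le q(a+\eps-x)/\eps$ by \eqref{eq:k}. So $b$ reaches $0$ at a finite point $\bar x$, and $F(\bar x,0)\le0$ gives $\bar x\ge a+\eps$.

\emph{Step 2 (Case 3).} We have
\begin{equation}\label{eq:Fa}
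F(x,m)=-(x-a)(x-\eps)+\eps(a-m).
\end{equation}
Thus Step~1 applies to the solution $b_\delta$ with $b_\delta(a+\delta)=a$, and
\[
a-(x-a)(x-\eps)/\eps<b_\delta(x)<a\qquad\text{on }(a+\delta,a+\eps).
\]
The lower bound is positive there. Solutions do not cross, so $b_\delta$ decreases as $\delta\downarrow0$. By the two bounds, the limit $b$ solves \eqref{eq:ode} on $(a,a+\eps)$, with $b(a+)=a$ and $F(x,b(x))\le0$. A zero of $F(x,b(x))$ would be a local maximum with negative derivative, so there is none. This gives \eqref{eq:blower}, and Step~1 continues $b$ up to $\bar x$. Put $\hat x:=a$. Since $l(m)=m$, identity \eqref{eq:master} is \eqref{eq:ode} for $x>a$ and the definition of $g$ for $x<a$. The other assertions are immediate.

\emph{Step 3 (Case 2, monotonicity).} Let $I_j(\beta):=\int_1^Ru^{j-\beta-1}du$. The ratio $I_0(\beta)/I_2(\beta)$ is the mean of $u^{-2}$ for the density proportional to $u^{1-\beta}$ on $(1,R)$. It increases strictly in $\beta$. So \eqref{eq:linear} has a unique solution, which is smooth in $R$.

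The polynomial $Q(u):=(a+\eps)u-\ell u^2-\eps\theta$ is nonzero and orthogonal on $(1,R)$ to $u^{-p-1}(u^{p+q}-u_0^{p+q})$ for every $u_0\in[1,R]$. It must therefore change sign twice, at points $1<u_1<u_2<R$. Consequently
\[
\ell=\frac{a+\eps}{u_1+u_2}>0,\qquad\eps\theta=\ell u_1u_2>0,\qquad Q(1)<0,\qquad Q(R)<0 .
\]
As $R\downarrow1$ we get $\ell\to\hat x:=(a+\eps)/2$ and $\theta\to(a+\eps)/(2\eps)<1$.

Put $H:=R\ell$ and $m:=\theta\ell$. Then $F(\ell u,m)=\ell Q(u)$, and \eqref{eq:linear} says that $\int_\ell^HF(x,m)x^{-\beta-1}dx=0$. Differentiation in $R$, denoted by a dot, gives
\[
-F(\ell,m)\frac{\dot\ell}\ell+F(H,m)\frac{\dot H}HR^{-\beta}=\eps\dot m\,\frac{1-R^{-\beta}}\beta,\qquad\beta\in\{p,-q\}.
\]
Solving these two equations, we obtain
\begin{equation}\label{eq:param}
-F(\ell,m)\,\dot\ell=\eps\ell\,k_-(R)\,\dot m,\qquad F(H,m)\,\dot H=\eps Hk_+(R)\,\dot m .
\end{equation}
Both values of $F$ are negative, so $\dot\ell$, $-\dot H$ and $\dot m$ have the same sign. As $H/\ell=R$, this sign is negative. Thus the parametrization defines a function $b$ that increases to the left of $\hat x$ and decreases to the right, and \eqref{eq:param} is \eqref{eq:master} on these two arcs.

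Differentiating \eqref{eq:linear} itself gives
\[
\dot\ell+\eps\dot\theta\,\frac{I_0(\beta)}{I_2(\beta)}=\frac{Q(R)}{\int_1^Ru^2(R/u)^{\beta+1}du},\qquad\beta\in\{p,-q\}.
\]
The right-hand side and $I_0/I_2$ are both strictly larger for $\beta=p$ than for $\beta=-q$. Hence $\dot\theta>0$, and $b(x)/x$ decreases strictly on the left arc as well.

\emph{Step 4 (Case 2, end points).} The equation for $\beta=-q$ and $\ell<a+\eps$ imply $\int_0^H(a+\eps-x)x^qdx>0$. Hence $H<2(a+\eps)$ and $\ell<2(a+\eps)/R$. The equation for $\beta=p$ reads
\[
\eps\theta\,\frac{1-R^{-p}}p=\int_1^R(a+\eps-\ell u)u^{-p}du .
\]
So $\theta=o(R)$ and $m\to0$ as $R\to\infty$. If $p>1$, dominated convergence gives $\theta(\infty)=\frac{(a+\eps)p}{\eps(p-1)}$. If $p\le1$, the integral is at least $(a+\eps)\int_1^R(1-2u/R)u^{-p}du$, which tends to $\infty$. Now $x^*>0$ is equivalent to $R^*<\infty$, that is, to $\theta(\infty)>1$. This proves \eqref{eq:buy}.

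If $R^*=\infty$, then $a<0=x^*$ and $g=0$. The two arcs cover $(0,\bar x)$ with $\bar x:=H(\infty)$, and $F(\bar x,0)\le0$. All assertions follow.

If $R^*<\infty$, Step~1 applies at $(R^*x^*,x^*)$. As $l(m)=m$ for $m\le x^*$, identity \eqref{eq:master} holds on the remaining two intervals as in Step~2. From $F(x^*,x^*)<0$ we get $x^*>a$. Finally, $g$ decreases on $(0,x^*)$, and \eqref{eq:param} yields
\[
g(x^*-)=a-x^*+\eps k_-(R^*)=\eps k_-(R^*)\big(1-b'(x^*+)\big)\ge0,
\]
because $b(x)\le x$ with equality at $x^*$. Hence $g\ge0$, and $g(x)\ge a-x$ is clear.
\end{proof}

\subsubsection{The value of a book profit}

\begin{lem}\label{lem:U}
For $m>0$, the function $U(\cdot,m)$ is $C^1$ with a locally Lipschitz derivative, and for almost every $x$,
\begin{equation}\label{eq:LU}
\cL U(x,m)=\big(xg(x)-F(x,m)\big)1_{\{m<b(x)\}} .
\end{equation}
The functions $U$ and $\partial_xU$ are jointly continuous, vanish for $m\ge b(x)$, and satisfy
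\begin{equation}\label{eq:Ubound}
0\le U\le\tfrac\eps\lambda(x-m)^+,\qquad|x\partial_xU|\le\eps K_0(x-m)^+ .
\end{equation}
For all but finitely many $x$, we have $xg(x)-F(x,m)\ge0$ whenever $m\ge b(x)$.
\end{lem}

\begin{proof}
With $l=l(n)$ and $h=h(n)$, \eqref{eq:slopes} gives the identity of distributions
\[
\cL w(\cdot,n)=-\eps1_{(l,h)}+\eps l\,k_-(h/l)\,\delta_l+\eps h\,k_+(h/l)\,\delta_h .
\]
Integrate over $n>m$, and substitute $n=b(x)$ in each of the last two terms. This is allowed because $b$ is continuous, piecewise monotone and $C^1$ outside a finite set. By \eqref{eq:master}, the result is
\[
\cL U(x,m)=\big(-\eps(b(x)-m)+xg(x)-F(x,b(x))\big)1_{\{m<b(x)\}},
\]
which is \eqref{eq:LU}. This function is bounded, and $U(\cdot,m)$ is locally Lipschitz by \eqref{eq:wbound}. So $\partial_{xx}U$ is locally bounded.

For fixed $x$, the function $w(\cdot,n)$ is differentiable at $x$ unless $n=b(x)$. Thus $\partial_xU(x,m)=\int_m^{m\vee b(x)}\partial_xw(x,n)\,dn$. Together with \eqref{eq:wbound} and $b(x)\le x$, this gives the assertions on $U$ and $\partial_xU$.

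If $m\ge b(x)$, then $F(x,m)\le F(x,b(x))\le xg(x)$. The last inequality follows from \eqref{eq:master} for $x<\bar x$, and from $\bar x\ge a+\eps$ for $x\ge\bar x$.
\end{proof}

\subsubsection{Verification}

First we check that \eqref{eq:opt} defines a continuous strategy. The second term is a max--min of a jointly continuous function. The map
\[
y\mapsto cyS_v-\Psi\big((m_0(y)\wedge\uS_{0,v})/S_v\big)
\]
is right-continuous, increases at least at rate $cS_v$, and is continuous in $v$ locally uniformly in $y$. So $\zeta$ is continuous, and the map is negative exactly on $[0,\zeta_v)$.

Fix $y>0$ and put $M^u_v:=\min_{[u,v]}X$ for $u>0$, and $M^0_v:=cym_0(y)\wedge\min_{[0,v]}X$. The set $\cC$ is open in $\{0<m\le x\}$ and stable under lowering $m$. By \eqref{eq:C}, formula \eqref{eq:opt} says that
\begin{equation}\label{eq:held}
\ph^*_t>y\iff\text{there is }u\in[0,t]\text{ with }(X_v,M^u_v)\in\cC\text{ for all }v\in[u,t].
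\end{equation}
For such a $u$ we have $\ph^*>y$ on all of $[u,t]$.

For any strategy, define
\[
\cU_t:=\int_0^\infty U\big(cyS_t,cym_t(y)\big)\frac{dy}{cy},\qquad
\Delta_t:=S_t\int_0^\infty\partial_xU\big(cyS_t,cym_t(y)\big)\,dy ,
\]
and let $\Gamma(x):=c^{-1}\int_0^xg$. The function $\Gamma$ is nondecreasing, and constant on $[x^*,\infty]$.

\begin{lem}\label{lem:A}
For every strategy, $0\le\cU_t\le\eps G_t/\lambda$ and $0\le\Delta_t\le\eps K_0G_t$, and the process
\begin{equation}\label{eq:A}
A_t:=\cU_0-\cU_t+\int_0^t\big(\lambda\,\cU_s+\Gamma(c\pi_s)-f_s\big)ds+\sigma\int_0^t\Delta_s\,dB_s,\qquad t\ge0,
\end{equation}
is nondecreasing. For $\ph=\ph^*$ it vanishes.
\end{lem}

\begin{proof}
\emph{Step 1 (the bounds).} All bounds except $\Delta_t\ge0$ follow from \eqref{eq:Ubound}. For $0<s\le S_t$, substituting $x=cys$ gives
\[
\int_0^\infty U\big(cys,cym_t(y)\big)\frac{dy}{cy}=\int_0^\infty U\Big(x,\frac xs\,m_t\Big(\frac x{cs}\Big)\Big)\frac{dx}{cx}.
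\]
This is nondecreasing in $s$, since $m_t$ is nondecreasing and $U$ is nonincreasing in its second argument. Its left derivative at $s=S_t$ is $\Delta_t/S_t$.

\emph{Step 2 (one holding period).} Let $M$ follow the running minimum of $X$ after a stopping time, at which $M\le X$. We claim that
\begin{equation}\label{eq:ito}
dU(X,M)=\Big(\lambda U(X,M)+\big(Xg(X)-F(X,M)\big)1_{\{M<b(X)\}}\Big)dt+\sigma X\partial_xU(X,M)\,dB .
\end{equation}
Replace $M$ by $M^\delta:=\delta\lceil M/\delta\rceil$. While $M^\delta$ is constant, \eqref{eq:ito} follows from Lemma~\ref{lem:U} and It\^o's formula for functions with an absolutely continuous derivative. When $M^\delta$ jumps, $X$ equals its new value, so $U(X,M^\delta)$ is $0$ before and after the jump. Hence \eqref{eq:ito} holds for $M^\delta$. As $\delta\to0$, $M^\delta$ tends to $M$ from above, so the indicators converge as well. Dominated convergence proves the claim.

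\emph{Step 3 (arbitrary strategies).} Let $\ph$ be elementary and fix $y>0$. While share $y$ is not held, $M=X$ and all terms in \eqref{eq:ito} vanish. At a purchase $U(X,M)$ does not jump, and at a sale it drops to $0$. The last assertion of Lemma~\ref{lem:U} gives, for almost every $t$,
\begin{equation}\label{eq:ind}
\big(Xg(X)-F(X,M)\big)1_{\{M<b(X)\}}\le\big(Xg(X)-F(X,M)\big)1_{\{\ph>y\}} .
\end{equation}
Integrate with respect to $dy/(cy)$ and use \eqref{eq:layers}. The stochastic Fubini theorem applies after localization, by \eqref{eq:Ubound}. We get $A_s\le A_t$ a.s.\ for fixed $s\le t$, and then for all $s\le t$ by left-continuity.

For general $\ph$, take elementary $\ph^n$ as in \eqref{eq:approx}. Then $\cU^n$, $\Delta^n$, $\pi^n$ and $G^n$ converge at every time and are a.s.\ uniformly bounded on bounded intervals. In particular, the stochastic integrals converge uniformly in probability on bounded intervals. So $A$ is nondecreasing.

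\emph{Step 4 (the strategy $\ph^*$).} Fix $y>0$. Share $y$ may be traded infinitely often, so we approximate. For $\delta>0$, consider the following rule for a single share with initial basis $m_0(y)$: hold it until $(X,M)$ is outside $\cC$, buy it again when $X\le x^*-\delta$, and repeat. Sales occur only where $X\ge x^*$, so there are finitely many trades in finite time. At each sale $U(X,M)=0$. While the share is held, either $M<b(X)$ or $M=X$, and the latter happens only on a null set of times. Hence, for this rule, \eqref{eq:ito} holds on all of $[0,\infty)$, with the indicator replaced by that of holding the share.

We claim that for each $t>0$ and all sufficiently small $\delta$, this rule and $\ph^*$ agree at time $t$ on whether the share is held and on its basis. If the rule holds the share at $t$, then $\ph^*>y$ since its last purchase, by \eqref{eq:held}. This settles the case $\ph_t^*\le y$.

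Let $\ph^*_t>y$, and let $M$ refer to $\ph^*$. By \eqref{eq:held} and \eqref{eq:basis}, $(X_v,M_v)\in\cC$ whenever $\ph^*_v>y$. If $\ph^*>y$ on $[0,t]$, then $M=M^0$ there, and the first holding period of the rule lasts beyond $t$. Otherwise let $s$ be the last time before $t$ with $\ph^*_s\le y$. Then $X_s\ge x^*$ and $M_t=\min_{[s,t]}X$. The time $u$ in \eqref{eq:held} exceeds $s$ and satisfies $X_u<x^*$. So $M_t<x^*$, and the minimum is attained at some $u_0\in(s,t]$. If $\delta\le x^*-M_t$, the rule holds the share at $u_0$, and it has bought it after $s$. Its basis on $[u_0,t]$ is then $M_t$, and it does not sell there because $(X_v,M_t)=(X_v,M_v)\in\cC$. This proves the claim.

By dominated convergence, \eqref{eq:ito} holds for share $y$ under $\ph^*$ on all of $[0,\infty)$, with the indicator $1_{\{\ph^*>y\}}$. Integrating over $y$ as in Step~3 gives $A=0$.
\end{proof}

From now on we replace $A$ and $\cU$ by their right-continuous versions for $t>0$. This changes no integral and preserves $\cU\ge0$. By \eqref{eq:A},
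\begin{equation}\label{eq:verif}
e^{-\lambda t}\cU_t+\int_0^te^{-\lambda s}\big(f_s-\Gamma(\infty)\big)ds\le\cU_0+\sigma\int_0^te^{-\lambda s}\Delta_s\,dB_s .
\end{equation}
Localize, take expectations and drop the first term. As $f$ is bounded from above, we obtain $J(\ph)\le\Gamma(\infty)/\lambda+\cU_0$, which is the right-hand side of \eqref{eq:value}.

For $\ph^*$ we have $A=0$ and $c\pi^*\ge x^*$, so \eqref{eq:verif} is an equality. Moreover, $\cU$, $\Delta$ and $f$ are bounded because $c\pi^*\le\bar x$. Hence $\ph^*$ attains the bound.

If $\ph$ is also optimal, the concavity of $G$ gives
\[
J\big((\ph+\ph^*)/2\big)\ge V+\frac c8\,\E\int_0^\infty e^{-\lambda t}(\pi_t-\pi^*_t)^2dt .
\]
So $\ph=\ph^*$ almost everywhere, and by left-continuity the two are indistinguishable on $(0,\infty)$. \qed

\subsection{Proof of Proposition \ref{prop:path}}

In \eqref{eq:opt}, distinguish between $u\le s$ and $u>s$, and take $v=u$ in the second case. This gives
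\begin{equation}\label{eq:nobuy}
\ph^*_t\le\max\Big(\ph^*_s,\ \max_{s\le u\le t}\frac{x^*}{cS_u}\Big),\qquad s\le t .
\end{equation}
By continuity, $\ph^*$ is nonincreasing near every time at which $c\pi^*>x^*$. This proves the first assertion.

\medskip
(i) Let $a\le\eps$. If $x^*=0$, then $\ph^*=0$. Otherwise fix $y>0$, let $\tau_0$ be the first time with $\ph^*\le y$, and define
\[
\sigma_n:=\inf\{v\ge\tau_{n-1}:X_v\le x^*\},\qquad
\tau_n:=\inf\Big\{v>\sigma_n:\big(X_v,\min_{[\sigma_n,v]}X\big)\notin\cC\Big\}.
\]
On $\{\sigma_n<\infty\}$ we have $X_{\sigma_n}=x^*$, and the minimum drops below $x^*$ at once. We claim that $\tau_n>\sigma_n$ a.s. For $a<\eps$ this is clear, since $b\ge x^*$ on $[x^*,R^*x^*]$. For $a=\eps$, the Borel--Cantelli lemma along dyadic times shows that a.s., for all small $s$,
\[
|X_{\sigma_n+s}-a|\le s^{2/5}\qquad\text{and}\qquad a-\min_{[\sigma_n,\sigma_n+s]}X\ge s^{3/5}.
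\]
The claim then follows from $b(x)>a-(x-a)^2/a$, which is \eqref{eq:blower}.

By \eqref{eq:nobuy}, $\ph^*\le y$ on $[\tau_{n-1},\sigma_n]$. By \eqref{eq:held}, with $u$ the time of the minimum, $\ph^*>y$ on $(\sigma_n,\tau_n)$. Also $\ph^*_{\tau_n}\le y$, since $u$ in \eqref{eq:held} would have to exceed $\sigma_n$. By the strong Markov property, the durations $\tau_n-\sigma_n$ are independent copies of a positive random variable whose law does not depend on $y$. So the expected variation of $1_{\{\ph^*>y\}}$ on $[0,t]$ is bounded uniformly in $y$. Therefore $\ph^*\wedge N=\int_0^N1_{\{\ph^*>y\}}dy$ has finite variation for every $N$, and so has $\ph^*$.

\medskip
(ii) Let $a>\eps$.

\emph{Step 1.} We show that $b(a+s)\le a-\kappa s$ for small $s>0$, where $\kappa:=\min(1,\frac{a-\eps}{8\eps})$. Put $j(s):=a-b(a+s)$ and $x=a+s$. By \eqref{eq:k}, $k_+(x/b)\le(s+j)/b$, and $x\le2b$ for small $s$. Whenever $j\le\kappa s$, \eqref{eq:ode} and \eqref{eq:Fa} thus give
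\[
j'\ge\frac{(a-\eps)s-\eps j}{2\eps(s+j)}\ge\frac{7(a-\eps)}{32\eps}>\kappa .
\]
Since $j(0)=0$, the function $j(s)-\kappa s$ cannot become negative for small $s$.

\emph{Step 2.} Fix $y>a/(cS_0)$, and let $\tau$ be the first time at which $X=a$. By Brownian scaling and Blumenthal's zero-one law, a.s.\ on $\{\tau<\infty\}$ there are times $v\downarrow\tau$ with $\kappa(X_v-a)\ge a-\min_{[0,v]}X>0$. At these times $\ph^*_v\le y$, by Step~1 and \eqref{eq:held}. There are also times $v\downarrow\tau$ with $X_v<a$, and at these $\ph^*_v>y$. By Fubini's theorem, a.s.\ $\ph^*$ takes almost every value between $a/(cS_0)$ and $a/(c\uS_{0,t})$ infinitely often on $[0,t]$. Banach's indicatrix theorem shows that its variation is infinite.

\emph{Step 3.} We show that $c\pi^*_t>a$ a.s. As \eqref{eq:held} holds pathwise for all $y$, we may take $y=a/(cS_t)$. Then $s\mapsto X_{t-s}$ is a geometric Brownian motion started at $a$. The probability that it hits $a-\delta$ before $a+\eps\delta/a$, and before time $t$, tends to $\eps/(a+\eps)>0$ as $\delta\downarrow0$. By Blumenthal's law, this a.s.\ happens for some $\delta\in(0,a)$. Let $u$ be the last time before $t$ with $X_u=a-\delta$. On $[u,t]$ we have $M^u_v=a-\delta$ and $X_v<a+\eps\delta/a$. So $(X_v,M^u_v)\in\cC$ by \eqref{eq:blower}, and $\ph^*_t>y$.

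\emph{Step 4.} By Step~3, the open set $\{c\pi^*>a\}$ a.s.\ has full Lebesgue measure, and $\ph^*$ is locally monotone on it. If $\ph^*$ were a semimartingale, its quadratic variation would not increase on this set. In a Brownian filtration the quadratic variation is absolutely continuous, so it would vanish. Then $\ph^*$ would have finite variation, contrary to Step~2. \qed

\subsection{Proof of Theorem \ref{thm:cara}}

Let $\E^0$ denote expectation, on bounded time intervals, under the equivalent measure for which $B^0_t:=B_t+at/\sigma$ is a Brownian motion. Under it the stock has drift $r$. We apply Theorem~\ref{thm:main} and Lemma~\ref{lem:A} under this measure, with $\lambda=\rho$ and $a$ unchanged. This leads to the roots \eqref{eq:roots0}, and \eqref{eq:A} holds with $B^0$ in place of $B$.

\emph{Step 1 (upper bound).} For an admissible pair, put
\[
\Theta_t:=(1-\alpha)\Big(\frac{\Gamma(\infty)}\rho+\cU_t\Big)\ge0,\qquad
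Z_t:=\frac1\rho\exp\Big(1-\frac\nu\rho-\nu t-\gamma(W_t+\Theta_t)\Big).
\]
Then $\Theta_0=(1-\alpha)V^0$. The inequality $e^s\ge1+s$ gives
\begin{equation}\label{eq:cons}
e^{-\nu t-\eta C}\ge Z\big(\nu+\gamma(\rho(W+\Theta)-C)\big).
\end{equation}
If $C=\rho(W+\Theta)+(\nu/\rho-1)/\eta$, both sides equal $\rho Z$. It\^o's formula, \eqref{eq:wealth}, \eqref{eq:A} and \eqref{eq:cons} yield
\begin{equation}\label{eq:Z}
dZ_t+e^{-\nu t-\eta C_t}dt\ge\gamma(1-\alpha)Z_t\xi_t\,dt-\frac c\sigma Z_t(\pi_t+\Delta_t)\,dB_t,
\end{equation}
where
\[
\xi:=\Gamma(\infty)-\Gamma(c\pi)+(c\pi-a)\Delta+\frac c2\Delta^2 .
\]
Here we have used that $A$ enters $Z$ through the nondecreasing factor $e^{\gamma(1-\alpha)A}$.

We have $\xi\ge0$. If $c\pi\ge a$, this follows from $\Delta\ge0$. If $c\pi<a$, then $g(x)\ge(a-x)^+$ gives $\Gamma(\infty)-\Gamma(c\pi)\ge(a-c\pi)^2/(2c)$, and so $\xi\ge(c\pi-a+c\Delta)^2/(2c)$.

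Now localize \eqref{eq:Z} and take expectations. As $Z_t$ is at most a constant times $e^{-\nu t-\gamma W_t}$, admissibility allows us to remove the localization and to let $t\to\infty$. We get $\E\int_0^\infty e^{-\nu t-\eta C_t}dt\ge Z_0$, which is (a).

\emph{Step 2 (the boundary for small taxes).} Assume the setting of (b), with $\eps<a$. As $\alpha\downarrow0$, the numbers $c,\rho,p,q$ have positive limits, and all constants below are uniform in small $\alpha$. For $0<m<a$ put
\[
\chi(m):=h(m)-a,\qquad\chi_0(m):=\Big(2\eps\int_m^ak_+(a/s)\,ds\Big)^{1/2}.
\]
The function $\chi$ decreases to $\chi(a-)=0$, and \eqref{eq:ode} becomes
\[
-\chi\chi'=\eps k_+(h/m)+\eps(1-m/h)(-\chi').
\]
Integrate over $(m,a)$. The last term contributes between $0$ and $\eps\chi(m)$. By \eqref{eq:k}, $0\le k_+(h(s)/s)-k_+(a/s)\le\chi(m)/a$ for $s\ge m$. Hence $0\le\chi^2-\chi_0^2\le4\eps\chi$, and so
\begin{equation}\label{eq:chi}
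\chi_0\le\chi\le\chi_0+4\eps .
\end{equation}
In particular, $\bar x-a=O(\sqrt\eps)$.

The function $\xi\mapsto k_-(e^\xi)$ is smooth on $[0,\infty)$, and its derivatives decay exponentially, locally uniformly in $(p,q)$. Taylor's formula and \eqref{eq:chi} therefore give, uniformly in $m$,
\[
k_-\big(h(m)/m\big)=k_-(a/m)+k_-'(a/m)\frac{\chi_0(m)}m+O(\eps).
\]
Integrating, we find
\[
\int_0^ag(x)\,dx=\frac{a^2}2+a\Lambda_1\eps+\sqrt{2a}\,\Lambda_2\eps^{3/2}+O(\eps^2).
\]
Since $(1-\alpha)/(c\rho)=1/(\eta\rho^2\sigma^2)$, the number $(1-\alpha)V^0$ has the expansion \eqref{eq:expansion}.

\emph{Step 3 (size of the error term).} Take $\ph=\ph^0$. Then $0\le c\pi-a=O(\sqrt\eps)$ and $\Gamma(c\pi)=\Gamma(\infty)$. By Lemma~\ref{lem:A}, $\Delta=O(\eps)$. With $K$ denoting constants that may change from line to line,
\begin{equation}\label{eq:xi}
0\le\xi\le K\eps(c\pi-a)+K\eps^2\le K\eps^{3/2}.
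\end{equation}
On average $\xi$ is smaller. Under $\E^0$, the map $s\mapsto J(s\ph^0)$ is maximal at $s=1$, and $G$ is positively homogeneous. Hence
\[
\int_0^\infty e^{-\rho t}\,\E^0\big[\pi_t(c\pi_t-a)\big]dt=\eps\int_0^\infty e^{-\rho t}\,\E^0[G_t]\,dt=O(\eps).
\]
As $\pi\ge a/c$, it follows from \eqref{eq:xi} that
\begin{equation}\label{eq:xiav}
\int_0^\infty e^{-\rho t}\,\E^0[\xi_t]\,dt=O(\eps^2).
\end{equation}

\emph{Step 4 (lower bound).} Let $C^0:=\rho(W+\Theta)+(\nu/\rho-1)/\eta$. Then \eqref{eq:Z} is an equality, and the expected utility is $-\rho\int_0^\infty\E Z_t\,dt$. Solving \eqref{eq:Z} and changing the measure gives
\[
\E Z_t=Z_0e^{-\rho t}\,\E^0\big[L_te^{\Xi_t}\big],\qquad\Xi_t:=\gamma(1-\alpha)\int_0^t\xi_s\,ds,
\]
where $L$ is the stochastic exponential of $-\sigma^{-1}\int(c\pi-a+c\Delta)\,dB^0$. All coefficients and $\Theta$ are bounded, and $\Xi_t\le K\eps^{3/2}t$. So $(\ph^0,C^0)$ is admissible for small $\alpha$.

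The integrand defining $L$ is $O(\sqrt\eps)$, so $\E^0L_t=1$ and $\E^0(L_t-1)^2\le e^{K\eps t}-1$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E^0\big[L_te^{\Xi_t}\big]
&=1+\E^0\Xi_t+\E^0\big[e^{\Xi_t}-1-\Xi_t\big]+\E^0\big[(L_t-1)(e^{\Xi_t}-1)\big]\\
&\le1+\E^0\Xi_t+K\eps^2(1+t^2)e^{K\eps t}.
\end{align*}
With \eqref{eq:xiav} we obtain $\rho\int_0^\infty\E Z_t\,dt\le Z_0(1+O(\eps^2))$. This means that $\mathrm{CE}(\ph^0,C^0)\ge(1-\alpha)V^0-O(\eps^2)$. Together with Steps~1 and~2, it proves (b). \qed

\begin{thebibliography}{99}

\bibitem{Bach} Bach, F. (2013). Learning with submodular functions: a convex optimization perspective. \textit{Foundations and Trends in Machine Learning}, 6(2--3), 145--373.

\bibitem{BST} Ben Tahar, I., Soner, H.~M., and Touzi, N. (2010). Merton problem with taxes: characterization, computation, and approximation. \textit{SIAM Journal on Financial Mathematics}, 1(1), 366--395.

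\bibitem{BCDQ} Bian, B., Chen, X., Dai, M., and Qian, S. (2021). Penalty method for portfolio selection with capital gains tax. \textit{Mathematical Finance}, 31(3), 1013--1055.

\bibitem{CCD} Cai, J., Chen, X., and Dai, M. (2018). Portfolio selection with capital gains tax, recursive utility, and regime switching. \textit{Management Science}, 64(5), 2308--2324.

\bibitem{Con} Constantinides, G.~M. (1983). Capital market equilibrium with personal tax. \textit{Econometrica}, 51(3), 611--636.

\bibitem{DSZ} Dammon, R., Spatt, C., and Zhang, H. (2001). Optimal consumption and investment with capital gains taxes. \textit{Review of Financial Studies}, 14(3), 583--616.

\bibitem{DU} DeMiguel, V. and Uppal, R. (2005). Portfolio investment with the exact tax basis via nonlinear programming. \textit{Management Science}, 51(2), 277--290.

\bibitem{DiK} Dimitrov, A. and K\"uhn, C. (2026). Optimal investment under capital gains taxes. arXiv:2602.15177.

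\bibitem{DK} Dybvig, P. and Koo, H. (1996). Investment with taxes. Working paper, Washington University in St.~Louis.

\bibitem{GP} G\^arleanu, N. and Pedersen, L.~H. (2016). Dynamic portfolio choice with frictions. \textit{Journal of Economic Theory}, 165, 487--516.

\bibitem{GT} Guo, X. and Tomecek, P. (2008). Connections between singular control and optimal switching. \textit{SIAM Journal on Control and Optimization}, 47(1), 421--443.

\bibitem{HIW} Haugh, M., Iyengar, G., and Wang, C. (2016). Tax-aware dynamic asset allocation. \textit{Operations Research}, 64(4), 849--866.

\bibitem{KS} Karatzas, I. and Shreve, S.~E. (1984). Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \textit{SIAM Journal on Control and Optimization}, 22(6), 856--877.

\bibitem{KSU} K\"uhn, C., Surya, B.~A., and Ulbricht, B. (2015). Optimal selling time of a stock under capital gains taxes. arXiv:1501.00026.

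\bibitem{KU} K\"uhn, C. and Ulbricht, B. (2015). Modeling capital gains taxes for trading strategies of infinite variation. \textit{Stochastic Analysis and Applications}, 33(5), 792--822. arXiv:1309.7368.

\bibitem{Mer} Merton, R.~C. (1969). Lifetime portfolio selection under uncertainty: the continuous-time case. \textit{Review of Economics and Statistics}, 51(3), 247--257.

\bibitem{Pes} Peskir, G. (1998). Optimal stopping of the maximum process: the maximality principle. \textit{Annals of Probability}, 26(4), 1614--1640.

\bibitem{Pro} Protter, P. (2004). \textit{Stochastic Integration and Differential Equations}, 2nd edition. Springer.

\bibitem{SCB} Schaller, M., Cederberg, D., and Boyd, S. (2026). Tax-aware asset disposition policy via convex optimization. arXiv:2612.23247.

\end{thebibliography}
\end{document}
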